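# Can State Compression Always Preserve Sensitivity Analysis? Lower Bounds for the Pairwise Odds Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity bounds for off-policy evaluation can lose coverage when they are computed on a learned state representation. Wang et al. [2026] exhibit encoders for which this happens and propose training better ones. We show that, in the worst case, no compressing encoder preserves coverage. We study the sharp population interval of Rosenbaum's pairwise odds model at the nominal level $\Gamma>1$. Coverage is required for every deterministic latent target policy and every raw process of level $\Gamma$ compatible with the logged law. For infinitely many $N$, we construct a two-step problem with $N$ states in which every deterministic $K$-code encoder shared across time has coverage gap at least $c(1-1/\Gamma)(1-K/N)$, for an absolute constant $c>0$. Under positivity, pooling the rarest states attains this order in $1-K/N$. In a second two-step problem with $n\ge2$ continuous coordinates, every shared ReLU encoder with fewer than $n$ outputs has gap at least $c(1-1/\Gamma)$. For even horizon $H$ and $\Gamma=1+1/H$, even recurrent encoders can need $2^{H/2}/H$ bits per step to avoid a constant gap. All observed propensities in these examples equal $1/2$. Using the marginal sensitivity model, or the level $\Gamma^2$, restores coverage on them.

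## 1 Introduction

Without hidden confounding, covariates can be reduced to the propensity score with no loss of validity [Rosenbaum and Rubin, 1983]. Wang et al. [2026] show that compression is more delicate for sensitivity analysis. Merging states can raise the pairwise odds parameter, so an interval computed at the original level can miss the policy value. They prove that equal propensities within each cell preserve the parameter for a binary confounder, and that this can fail for a three-valued one. Their method, SPRL, trains a single encoder for all time steps with a penalty on unequal propensities.

Their counterexamples concern particular encoders. This leaves open whether a better objective could always find a small representation that covers the targets defined on it. We show that it cannot, even when the logged law and $\Gamma$ are known exactly. Each distinction drawn by an encoder becomes available to a target policy, and covering that policy requires a further distinction one step earlier. With suitable dynamics, this continues until almost every state is distinguished.

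Our contributions concern deterministic encoders and sharp pairwise intervals at the nominal level:

- We construct two-step problems in which coverage forces a shared encoder to predict its own next code (Proposition 1).
- We show that the best shared $K$-code encoder of $N$ states has worst-case gap of order $1-K/N$. This holds at horizon two, for infinitely many $N$, with $\Gamma$ and the positivity constant fixed. At horizon one, the number of codes needed does not depend on $N$ (Theorem 2 and Proposition 4).
- We give continuous two-step problems in which a shared ReLU encoder cannot discard even one dimension (Theorem 3).
- We prove that time-dependent and recurrent encoders can need exponentially many bits in $H$ when $\Gamma=1+1/H$ (Theorem 6).

## 2 Preliminaries

**Confounded decision problem.** A logged trajectory $(S_0,A_0,\dots,S_{H-1},A_{H-1},R)$ has binary actions, a terminal reward $R\in[-1,1]$, and law $P$. A *process* draws a hidden variable $U$ jointly with $S_0$. It then draws each action, state and reward from a kernel given the past and $U$. The value $V(\pi;Q)$ of a target $\pi$ under a process $Q$ is the mean reward after the action kernels are replaced by $\pi$. All spaces are standard Borel.

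**Pairwise sensitivity model.** The class $\mathcal R(\Gamma,P)$ contains the processes with logged law $P$ and action probabilities in $(0,1)$ such that

$$
\frac{\operatorname{odds}\Pr(A_t=1\mid\omega_t,U=u)}{\operatorname{odds}\Pr(A_t=1\mid\omega_t,U=u')}\le\Gamma \tag{1}
$$

for every observed history $\omega_t$ and all supported $u,u'$ [Rosenbaum, 2002]. For continuous variables, this is read with essential extrema. The sharp interval $I(\pi;\Gamma,P)$ is the smallest closed interval containing all values over this class.

**Coverage gap.** A *shared encoder* is a measurable map $\phi$ from states to $\mathbb R^d$, applied at every step. Let $P^\phi$ be the logged law with $Z_t=\phi(S_t)$ in place of $S_t$. Following Wang et al. [2026], we evaluate targets that depend on the state through its code. Define

$$
\operatorname{Gap}(\phi)=\sup_{f:\mathbb R^d\to\{0,1\}}\ \sup_{Q\in\mathcal R(\Gamma,P)}
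\operatorname{dist}\big(V(f\circ\phi;Q),\,I(f;\Gamma,P^\phi)\big), \tag{2}
$$

where $f$ is measurable. Logged data cannot distinguish the processes $Q$ in (2).

The latent analysis conditions on the whole latent history and lets its hidden variable affect all transitions and rewards. Our lower bounds therefore also apply to the sharp interval of any latent subclass.

**Test laws.** All our examples have independent fair actions and deterministic transitions $S_{t+1}=T_{A_t}S_t$. The final state and action determine a *type* in $\{0,1\}$.

- Type 1 pays $+1$ with probability $\alpha_+$, and otherwise $0$.
- Type 0 pays $-1$ with probability $\alpha_-$, and otherwise $0$.

We call these *test laws*. On them, the SPRL penalty computed from the true propensity is zero for every encoder. For a deterministic target, $\tau(s)$ denotes the type it reaches from $S_0=s$. We write $\delta=\Gamma-1$ and $\gamma=1-1/\Gamma$.

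## 3 Every Shared Compression Can Break Coverage

**The mixing mechanism.** Confounding can make a rare gain nearly $\Gamma$ times as likely among trajectories that did not take the target action. At another state, it can make a rare loss nearly $\Gamma$ times less likely. If the states are merged, doing both requires a pairwise level near $\Gamma^2$. The nominal latent interval then omits a feasible raw value.

To apply this to every encoder, let $S_0\sim\mu$, let $T_0,T_1$ preserve $\mu$, and let $\sigma$ be a binary label with $\mu(\sigma=1)=1/2$. The associated *two-step test law* has

$$
H=2,\qquad \text{type}=\sigma(S_1)\oplus A_1,\qquad
\alpha_+=\frac1{20\Gamma^2},\qquad \alpha_-=\frac1{20}. \tag{3}
$$

Let $S,S'\sim\mu$ have the same code and be conditionally independent given that code.

**Proposition 1** (Coverage forces self-prediction)**.** *For $\Gamma>1$, every two-step test law and every shared encoder satisfy*

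$$
\operatorname{Gap}(\phi)\ge\frac{\gamma}{2000}\sum_{a=0}^1
\Pr\big(\phi(T_aS)\ne\phi(T_aS')\ \text{ or }\ \sigma(T_aS)\ne\sigma(T_aS')\big).
$$

*Proof sketch (full proof in Appendix A).* A cell in which a fraction $\lambda$ of the states reach type 1 loses at least $\gamma\lambda(1-\lambda)/250$ from its upper endpoint. A random target gives different types to states with different next codes half of the time. □

We now choose dynamics with no compressed self-predicting code. Both constructions use

$$
M_0=\begin{pmatrix}-1&-1\\1&0\end{pmatrix},\qquad
M_1=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}.
$$

These matrices satisfy $M_a^3=I$. They act on a projective line by $z\mapsto-1-1/z$ and $z\mapsto1/(1-z)$.

**Theorem 2** (The gap is proportional to the compression)**.** *There is an absolute constant $c>0$ with the following property. For every $\Gamma>1$ and every sufficiently large prime $p$, there is a two-step test law on $N=p+1$ states such that every shared encoder with at most $K\le N$ codes has*

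$$
\operatorname{Gap}(\phi)\ge c\,(1-1/\Gamma)\,(1-K/N).
$$

*Proof sketch (full proof in Appendix B).* The states form the projective line over $\mathbb F_p$. The dynamics induce an expander on ordered pairs of distinct states. Unless one cell is very large, they must separate a constant share of the merged pairs, suitably weighted. A very large cell fails because it does not determine $\sigma$. □

The bound holds up to $K=N-1$, so merging any two states loses coverage. Counting codes does not address continuous embeddings, which the next result covers. A map is *piecewise affine* if it is affine on each of finitely many polytopes. Every ReLU network has this form.

**Theorem 3** (No dimension can be discarded)**.** *There is an absolute constant $c>0$ such that, for every $\Gamma>1$ and $n\ge2$, some two-step test law with uniform states on $[0,1)^n$ has*

$$
\operatorname{Gap}(\phi)\ge c\,(1-1/\Gamma)
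$$

*for every shared piecewise affine encoder into $\mathbb R^d$ with $d<n$. The same holds for every shared encoder with finitely or countably many codes.*

*Proof sketch (full proof in Appendix C).* Self-prediction makes the row space of the encoder's Jacobian nearly invariant under the dynamics. We identify its rows with polynomials. The zeros of their Wronskian give a nearly invariant measure on the Riemann sphere, and such a measure must have small mass. A Fourier argument handles regions where the encoder is constant. □

**Remark 1** (The failing process)**.** The raw processes behind these bounds have a binary $U$ that does not affect transitions. They can also be written in the Markov form of Wang et al. [2026], with a mean reward determined by the actions and an enlarged hidden variable. For Theorem 2, this rewriting uses $p\equiv2\pmod{15}$ (Appendix D).

## 4 When Is Compression Still Possible?

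Theorem 2 has the right dependence on $K$ and $N$, and it uses the shortest possible horizon.

**Proposition 4** (General upper bounds)**.** *Let $P$ be any logged law on $N$ states whose observed action probabilities, given the history, lie in $[\eta,1-\eta]$ with $\eta>0$.*

*(a) For each $1\le K\le N$, some shared encoder with at most $K$ codes has gap at most $4H(\Gamma/\eta)^{H-1}(1-K/N)$.*

*(b) If $H=1$, then for each $\varepsilon>0$, some encoder with at most $\lceil2/\varepsilon\rceil^7$ codes has gap at most $3\varepsilon$.*

The encoder in (a) keeps the $K-1$ most frequent states and pools the rest. At horizon two, with $\Gamma$ and $\eta$ fixed, no training objective improves on its worst-case guarantee by more than a constant factor.

Changing the requirement can remove the obstruction.

**Proposition 5** (Three relaxations)**.**

*(a) On any test law, the constant encoder covers all its targets if the latent analysis uses pairwise level $\Gamma^2$, or the marginal model of Tan [2006] at level $\Gamma$.*

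*(b) On a two-step test law, each fixed deterministic stationary target is expressed and covered by some shared encoder with at most four codes.*

*(c) On a two-step test law, separate encoders for the two steps, with at most four codes each, can cover all deterministic latent targets.*

Both propositions are proved in Appendix D.

### 4.1 Encoders with Memory

Proposition 5(c) suggests letting the encoder depend on time. This can remain expensive at longer horizons. A *recurrent encoder* lets $Z_t$ be any function of $t$ and the raw history.

**Theorem 6** (Exponentially many bits)**.** *For every even $H\ge2$ and $\Gamma=1+1/H$, there is a test law with the following property. Suppose a recurrent encoder uses at most $K$ codes per step, where $\log_2K\le2^{H/2}/H$. Then some fixed action sequence has, under some process in $\mathcal R(\Gamma,P)$, a value at least $10^{-6}$ above its sharp latent interval.*

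The proof is in Appendix E. The raw states have $O(2^H)$ bits, so the number of bits needed on this example is $2^{\Theta(H)}$.

## 5 Related Work

**Representations under confounding.** Wang et al. [2026] is the closest work. Our mixing mechanism is a value-level version of their three-valued odds example in Appendix B.1. Melnychuk et al. [2024] bound the bias caused by a given representation. Clivio et al. [2026] study representations that improve overlap without adding bias, and Deja [2026] studies how many strata preserve bounds on probabilities of causation. We know of no earlier lower bound on representation size for coverage under the pairwise model.

**Sensitivity models.** Kallus and Zhou [2020] and Namkoong et al. [2020] develop sequential bounds on raw states. Yadlowsky et al. [2022] derive the likelihood-ratio and expectile descriptions of the one-step pairwise bound, which underlie Lemma 8. Bellini et al. [2018] study expectiles under mixing. Proposition 5(a) applies the known comparison of the pairwise and marginal models [Zhao et al., 2019].

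**State abstraction.** Predicting the next code is part of the definition of bisimulation [Givan et al., 2003]. Hao et al. [2024] use Markov abstractions for unconfounded evaluation of a fixed target. Delimpaltadakis and Gleizer [2025] bound the size of abstractions that approximate trajectories. In our setting, self-prediction is a consequence of interval coverage.

**Expansion.** Theorem 2 uses known expanders [Selberg, 1965, Bourgain and Gamburd, 2008]. The Fourier argument in Appendix C follows Margulis [1973] and Burger [1991]. Lemma 11 is a standard ping-pong argument, and the Wronskian construction is classical.

## 6 Conclusion

Under the pairwise model, one-step problems admit small representations with small coverage gaps. With two steps and a shared encoder, the worst-case gap at the nominal level is proportional to the fraction of states removed. A general guarantee for sensitivity-preserving compression must therefore restrict the dynamics or the targets, separate the encoders, or widen the latent interval.

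**Limitations and future work.** The examples are worst-case, and our constants are small and not optimised. The failing target and process depend on the encoder. The results concern sharp population intervals and do not apply to conservative outer bounds. Stochastic encoders, and recurrent encoders at fixed $\Gamma$ as $H$ grows, remain open.

## References

F. Bellini, V. Bignozzi, and G. Puccetti. Conditional expectiles, time consistency and mixture convexity properties. *Insurance: Mathematics and Economics*, 82, 2018.

J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Annals of Mathematics*, 167, 2008.

M. Burger. Kazhdan constants for $SL(3,\mathbb Z)$. *Journal für die reine und angewandte Mathematik*, 413, 1991.

O. Clivio, A. D'Amour, A. Franks, D. Bruns-Smith, C. Holmes, and A. Feller. Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811, 2026.

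M. Deja. Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data. arXiv:2611.37116, 2026.

G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 2003.

M. Hao, P. Su, L. Hu, Z. Szabó, Q. Zhao, and C. Shi. Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531, 2024.

N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*, 2020.

G. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 9, 1973.

V. Melnychuk, D. Frauen, and S. Feuerriegel. Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*, 2024.

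H. Namkoong, R. Keramati, S. Yadlowsky, and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*, 2020.

P. Rosenbaum. *Observational Studies*. Springer, 2002.

P. Rosenbaum and D. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70, 1983.

A. Selberg. On the estimation of Fourier coefficients of modular forms. *Proceedings of Symposia in Pure Mathematics*, 8, 1965.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.

S. Wang, X. Chen, Q. Z. Sheng, and L. Yao. When do learned state representations break sensitivity analysis? *NeurIPS*, 2026.

S. Yadlowsky, H. Namkoong, S. Basu, J. Duchi, and L. Tian. Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 50, 2022. arXiv:1808.09521.

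Q. Zhao, D. Small, and B. Bhattacharya. Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *Journal of the Royal Statistical Society B*, 81, 2019.

## A Full Proof of Proposition 1

A *tilt* of a law $m$ is a probability law proportional to $w\,m$ for some $1\le w\le\Gamma$. After tilting, an event of probability $x$ has probability between

$$
h_{1/\Gamma}(x)=\frac{x}{\Gamma-\delta x}\qquad\text{and}\qquad h_\Gamma(x)=\frac{\Gamma x}{1+\delta x}.
$$

Put $G(x)=(x+h_\Gamma(x))/2$ and $L(x)=(x+h_{1/\Gamma}(x))/2$. Both are increasing, $G$ is concave, $L$ is convex, and $G(1-x)=1-L(x)$. Superscripts on $G$ and $L$ denote iteration. Let

$$
v_1=G^H(\alpha_+),\qquad v_0=-L^H(\alpha_-).
$$

**Lemma 7** (An extremal raw process)**.** *For every test law and deterministic target, some process in $\mathcal R(\Gamma,P)$ with binary $U$ and the same deterministic transitions has value $\mathbb E\,v_{\tau(S_0)}$.*

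*Proof.* Fix $S_0=s$. Set $x_H=\alpha_+$ if $\tau(s)=1$, and $x_H=1-\alpha_-$ otherwise. Define $x_t=G(x_{t+1})$ and draw $U\sim\operatorname{Bernoulli}(x_0)$.

While all earlier actions agree with the target, take the target action with probability

$$
\frac{x_{t+1}}{2x_t}\ \text{ if }U=1,\qquad
\frac{1-x_{t+1}}{2(1-x_t)}\ \text{ if }U=0.
$$

The corresponding odds are $x_{t+1}/h_\Gamma(x_{t+1})$ and $(1-x_{t+1})/(1-h_\Gamma(x_{t+1}))$, which differ by the factor $\Gamma$. If every action agrees with the target, pay the higher of the type's two rewards exactly when $U=1$. After any deviation, use the logged kernels independently of $U$.

By induction, $U=1$ has posterior probability $x_t$ after $t$ agreeing actions, and the next action is fair. The logged law is therefore $P$. Under the target, the higher reward has probability $x_0$, which gives value $v_{\tau(s)}$. □

**Lemma 8** (Recursion along the target)**.** *Take any process of level $\Gamma$ for a test law or its latent image, and a deterministic target. At each history $\omega_t$ that agrees with the target, there are reward laws $m_t$ and $m_t^{\rm on}$ such that:*

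1. *$m_t$ is the equal mixture of $m_t^{\rm on}$ and a tilt of $m_t^{\rm on}$.*
2. *If $a$ is the target action, then $m_t^{\rm on}=\mathbb E[m_{t+1}\mid\omega_t,A_t=a]$. For $t=H-1$, it is instead the logged reward law given $(\omega_t,A_t=a)$.*
3. *The target's value is the expected mean of $m_0$.*

*Proof.* Let $m^u$ be the reward law when the target is followed from $\omega_t$ onward and $U=u$. Average $m^u$ under the logged conditional laws of $U$ given $\omega_t$, given $(\omega_t,A_t=a)$, and given $(\omega_t,A_t\ne a)$. Call the results $m_t$, $m_t^{\rm on}$ and $m_t^{\rm off}$.

The observed action is fair, so $m_t=(m_t^{\rm on}+m_t^{\rm off})/2$. By Bayes' rule and (1), the density of the third law of $U$ with respect to the second lies in some interval $[b,\Gamma b]$. Hence $b\,m_t^{\rm on}\le m_t^{\rm off}\le\Gamma b\,m_t^{\rm on}$, which proves 1. The state and reward kernels are the same under logging and under the target, which gives 2 and 3. □

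**Lemma 9** (Cost of mixing types)**.** *Under (3), fix an encoder and a deterministic latent target, and let $\lambda=\Pr(\tau(S_0)=1\mid Z_0)$. Every latent process of level $\Gamma$ has value at most*

$$
\mathbb E\,v_{\tau(S_0)}-\frac\gamma{250}\,\mathbb E[\lambda(1-\lambda)].
$$

*Proof.* **The best tilt.** Suppose a law on $\{-1,0,1\}$ gives masses $g$ and $\ell$ to $+1$ and $-1$. To maximise its tilted mean, put weight $\Gamma$ on $+1$ and weight $1$ on $-1$. Put weight $1$ on $0$ if $\Gamma g\ge\ell$, and weight $\Gamma$ otherwise. The maximum is

$$
\theta(g,\ell)=\begin{cases}(\Gamma g-\ell)/(1+\delta g),&\Gamma g\ge\ell,\\ (\Gamma g-\ell)/(\Gamma-\delta\ell),&\Gamma g<\ell.\end{cases}
$$

This increases in $g$ and decreases in $\ell$. In both cases,

$$
\theta(g,\ell)=h_\Gamma(g)-h_{1/\Gamma}(\ell)-J(g,\ell),\qquad
J(g,\ell)=\frac{\delta(1-g-\ell)\min(\Gamma g,\ell)}{(1+\delta g)(\Gamma-\delta\ell)}.
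$$

**The two steps.** Write $\alpha=1/20$ and condition on $Z_0$. Let $\lambda_1$ be the probability of type 1 given also the next code along the target path. Its conditional mean is $\lambda$.

By Lemma 8, $m_1$ gives mass at most $G(\lambda_1\alpha_+)$ to $+1$ and at least $L((1-\lambda_1)\alpha)$ to $-1$. By Jensen's inequality, the corresponding bounds for $m_0^{\rm on}$ are

$$
\bar g=G(\lambda\alpha_+),\qquad \bar\ell=L((1-\lambda)\alpha).
$$

The mean of $m_0$ is therefore at most

$$
\tfrac12(\bar g-\bar\ell)+\tfrac12\theta(\bar g,\bar\ell)
=G^2(\lambda\alpha_+)-L^2((1-\lambda)\alpha)-\tfrac12J(\bar g,\bar\ell). \tag{4}
$$

**The deficit.** For $x\le\alpha_+$ we have $\Gamma\delta x\le1$, which gives $\Gamma x/2\le G(x)\le\Gamma x$. Also $x/2\le L(x)\le x$. Thus $\bar g$, $\delta\bar g$ and $\bar\ell$ are at most $\alpha$, and $\min(\Gamma\bar g,\bar\ell)\ge\alpha\lambda(1-\lambda)/2$. It follows that

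$$
\tfrac12J(\bar g,\bar\ell)\ge\frac{\alpha(1-2\alpha)}{4(1+\alpha)}\,\gamma\lambda(1-\lambda)\ge0.0107\,\gamma\lambda(1-\lambda).
$$

**Interpolation error.** If $u(0)=0$, then $|u(\lambda x)-\lambda u(x)|\le\frac12\lambda(1-\lambda)x^2\sup_{[0,x]}|u''|$.

We have $G'\le\Gamma$ and $|G''|\le\Gamma\delta$, so $|(G^2)''|\le2\Gamma^3\delta$. On $[0,\alpha]$, we have $L'\le(1-\alpha)^{-2}$ and $0\le L''\le\gamma(1-\alpha)^{-3}$, so $|(L^2)''|\le2\gamma(1-\alpha)^{-7}\le3\gamma$.

The first two terms on the right of (4) therefore exceed $\lambda v_1+(1-\lambda)v_0$ by at most

$$
(1+\tfrac32)\,\alpha^2\gamma\lambda(1-\lambda)=0.00625\,\gamma\lambda(1-\lambda).
$$

Since $0.0107-0.00625>1/250$, averaging over $Z_0$ proves the lemma. □

*Proof of Proposition 1.* For every target $f$, Lemmas 7 and 9 give

$$
\operatorname{Gap}(\phi)\ge\frac\gamma{250}\,\mathbb E[\lambda(1-\lambda)]=\frac\gamma{500}\Pr(\tau(S)\ne\tau(S')).
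$$

First suppose there are countably many codes, and choose the values of $f$ by independent fair coins. Fix $S,S'$ with common code $z$, and condition on $f(z)=a$, an event of probability $1/2$. Then

$$
\tau(S)=\sigma(T_aS)\oplus f(\phi(T_aS)),
$$

and likewise for $S'$. If the next codes differ, at least one differs from $z$, so the types differ with probability $1/2$. If the next codes agree and the labels differ, the types always differ. Summing over $a$ gives the claim.

For general codes, use one coin for each dyadic cube of side $2^{-j}$. Distinct codes eventually lie in distinct cubes, so Fatou's lemma gives the same bound as $j\to\infty$. □

## B Full Proof of Theorem 2

The next two observations are also used in Appendix C. Let $[x]$ be the cell of $x$, and let $m=\sup_x\mu([x])$. Define

$$
\Delta(T)=\Pr(\phi(TS)\ne\phi(TS')),\qquad \Delta_*=\Delta(T_0)+\Delta(T_1).
$$

**A large cell.** Suppose $m\ge3/4$. The label $\sigma\circ T_a$ splits the largest cell into parts of masses $m',m''\le1/2$. The two labels then differ with probability at least $2m'm''/m\ge(m-\frac12)/m\ge1/3$. Proposition 1 gives

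$$
\operatorname{Gap}(\phi)\ge\frac{\gamma}{3000}\ \text{ if }m\ge\tfrac34,\qquad
\operatorname{Gap}(\phi)\ge\frac{\gamma\Delta_*}{2000}\ \text{ always}. \tag{5}
$$

**A function on pairs.** Define $F(x,y)=\mathbf 1\{y\in[x]\}/\sqrt{\mu([x])}$ when $\mu([x])>0$, and $F(x,y)=0$ otherwise. Write $(F\circ T)(x,y)=F(Tx,Ty)$. Norms are in $L^2(\mu\otimes\mu)$.

**Lemma 10.** *If $T$ preserves $\mu$ and $T^3$ is the identity, then $\|F-F\circ T\|^2\le10\,\Delta(T)$.*

*Proof.* Let $\beta(T)=\inf_\psi\Pr(\phi(TS)\ne\psi(\phi(S)))$, over measurable $\psi$. We can write $S'$ as a function of $\phi(S)$ and independent noise. Fixing the best value of the noise gives $\beta(T)\le\Delta(T)$. A union bound over $S,S'$ gives $\Delta\le2\beta$ for any map, and composing a predictor with itself gives $\beta(T^2)\le2\beta(T)$. Hence

$$
\Delta(T^{-1})=\Delta(T^2)\le4\Delta(T).
$$

Fix $x$, and put $B=[x]$ and $B'=T^{-1}[Tx]$. If both have positive mass, let $a=\mu(B'\mid B)$ and $b=\mu(B\mid B')$. Then

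$$
\int(F-F\circ T)^2(x,y)\,d\mu(y)=2-2\sqrt{ab}\le2(1-a)+2(1-b).
$$

If either set is null, the upper bound still holds after omitting each undefined term. The terms $1-a$ integrate to at most $\Delta(T)$. After substituting $Tx$ for $x$, the terms $1-b$ integrate to at most $\Delta(T^{-1})$. □

*Proof of Theorem 2.* Let $\mu$ be uniform on $\mathbb F_p\cup\{\infty\}$, let $T_a$ be the action of $M_a$, and let $\sigma$ indicate any half of the states.

We use Theorem 1 of Bourgain and Gamburd [2008]. It states that a finite subset of $SL_2(\mathbb Z)$ generating a non-elementary subgroup gives Cayley graphs of $SL_2(\mathbb F_p)$ with a uniform spectral gap, for all large primes $p$. It applies because $M_0M_1$ and $M_1M_0$ act as $z\mapsto z-2$ and $z\mapsto z/(2z+1)$, which generate a free group of rank two.

The group $SL_2(\mathbb F_p)$ is transitive on the set $\Omega$ of ordered pairs of distinct states. Lifting functions from $\Omega$ to the group gives an absolute $\kappa>0$ such that

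$$
\kappa\,\|E-\bar E\|^2\le\sum_a\|E-E\circ T_a\|^2 \tag{6}
$$

for every function $E$ on $\Omega$, where $\bar E$ is its average on $\Omega$.

Let $E$ be the restriction of $F$ to $\Omega$, and let $N_z$ be the sizes of the nonempty cells. Then

$$
\|E\|^2=\frac1N\sum_z(N_z-1)\ge1-\frac KN.
$$

The support of $E$ is a fraction $\sum_zN_z(N_z-1)/(N(N-1))\le m$ of $\Omega$. By Cauchy–Schwarz, $\|\bar E\|^2\le m\|E\|^2$. Lemma 10 and (6) now give

$$
\kappa(1-m)(1-K/N)\le10\Delta_*.
$$

If $m<3/4$, then $\Delta_*\ge\kappa(1-K/N)/40$. Together with (5), this proves the theorem. □

## C Full Proof of Theorem 3

**Problem specification.** Identify $\mathbb R^n$ with the homogeneous polynomials of degree $n-1$ in two variables, using the monomial basis. Let $C_a$ be the integer matrix of $q\mapsto q\circ M_a$. On $[0,1)^n$, set

$$
T_as=C_a^\top s\bmod1,\qquad \sigma(s)=\mathbf 1\{s_1\ge1/2\}.
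$$

Since $C_a^3=I$, each $T_a$ preserves Lebesgue measure and $T_a^3$ is the identity.

**Lemma 11.** *Let $\nu$ be a finite measure on $\mathbb C\cup\{\infty\}$. If $|\nu(M_aB)-\nu(B)|\le\varepsilon_a$ for all Borel sets $B$ and $a=0,1$, then $\nu$ has total mass at most $8(\varepsilon_0+\varepsilon_1)$.*

*Proof.* Let $B_\pm=\{z\in\mathbb C:\pm\operatorname{Re}z>0\}$. The sets $M_1B_-=\{|z-\frac12|<\frac12\}$ and $M_1^{-1}B_-=\{\operatorname{Re}z>1\}$ are disjoint subsets of $B_+$. Likewise, $M_0B_+=\{\operatorname{Re}z<-1\}$ and $M_0^{-1}B_+=\{|z+\frac12|<\frac12\}$ are disjoint subsets of $B_-$. Thus

$$
\nu(B_+)\ge2\nu(B_-)-2\varepsilon_1,\qquad \nu(B_-)\ge2\nu(B_+)-2\varepsilon_0.
$$

Adding gives $\nu(B_+)+\nu(B_-)\le2(\varepsilon_0+\varepsilon_1)$. Finally, $M_1$ maps the imaginary axis into $B_+$, and $M_1^{-1}$ maps $\infty$ to $1$. Each of these two remaining sets has mass at most $3(\varepsilon_0+\varepsilon_1)$. □

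**From subspaces to points.** Let $W$ be a space of our polynomials with dimension $1\le r\le n-1$. Let $\mathcal Z(W)\subset\mathbb C\cup\{\infty\}$ be the set of points where some nonzero member of its complex span vanishes to order at least $r$. By definition, $\mathcal Z(C_aW)=M_a^{-1}\mathcal Z(W)$.

This set is finite and nonempty. To see this, set the second variable to $1$ and choose a basis with degrees $e_1<\dots<e_r$. The finite points of $\mathcal Z(W)$ are the zeros of its Wronskian. The Wronskian has degree $\sum_i(e_i-i+1)$, with leading coefficient a nonzero multiple of $\prod_{i<j}(e_j-e_i)$. If it has no zeros, then $e_1=0$. The first basis element then vanishes at $\infty$ to order $n-1\ge r$.

Write $\zeta_W$ for the uniform law on $\mathcal Z(W)$.

**Cells of positive mass.** Let $E\in L^2(\mu\otimes\mu)$ have mean zero. For a nonzero frequency $k=(k',k'')\in\mathbb Z^n\times\mathbb Z^n$, let $W_k$ be the span of the first nonzero vector among $k',k''$. Set

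$$
\nu_E=\sum_{k\ne0}|\widehat E(k)|^2\zeta_{W_k}.
$$

Composition with $T_a$ moves the coefficient at $(k',k'')$ to $(C_ak',C_ak'')$. Hence $\nu_{E\circ T_a}(B)=\nu_E(M_aB)$. Both measures have mass $\|E\|^2$, so

$$
|\nu_E(M_aB)-\nu_E(B)|\le\tfrac12\sum_k\big||\widehat E(k)|^2-|\widehat{E\circ T_a}(k)|^2\big|\le\|E\|\,\|E-E\circ T_a\|.
$$

Lemma 11 gives $\|E\|^2\le128\sum_a\|E-E\circ T_a\|^2$.

Let $\rho$ be the total mass of the cells that have positive mass. The function $F$ of Appendix B has $\|F\|^2=\rho$, and Cauchy–Schwarz gives $(\int F)^2\le\rho m$. Taking $E=F-\int F$ and applying Lemma 10 yields

$$
\rho(1-m)\le1280\,\Delta_*. \tag{7}
$$

**The remaining states.** A countably valued encoder has $\rho=1$. For a piecewise affine encoder, let $W(s)$ be the row space of its Jacobian, defined almost everywhere. It has dimension at most $d<n$. The row space for $\phi\circ T_a$ is $C_aW(T_as)$.

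Partition the cube, up to a null set, into finitely many polytopes on which both $\phi$ and $\phi\circ T_a$ are affine. Call a piece *bad* if $C_aW(T_as)\not\subseteq W(s)$ on it.

Given its code and its piece, $S'$ is uniform on a slice parallel to the kernel of the Jacobian. On a bad piece, $\phi\circ T_a$ is a nonconstant affine map on this slice, so the conditional law of $\phi(T_aS')$ has no atoms. Since $S$ and $S'$ are independent given the code, their next codes then differ almost surely. The bad pieces therefore have mass at most $\Delta(T_a)$.

Outside a set of mass $3\Delta(T_a)$, the inclusion holds at all of $s,T_as,T_a^2s$. The dimensions around this cycle must then be equal, so $C_aW(T_as)=W(s)$. Define

$$
\nu=\mathbb E\big[\mathbf 1\{W(S)\ne0\}\,\zeta_{W(S)}\big].
$$

As $T_a$ preserves $\mu$, we obtain $|\nu(M_aB)-\nu(B)|\le3\Delta(T_a)$. Lemma 11 gives $\mu(W\ne0)\le24\Delta_*$. A piece with $W=0$ lies in a cell of positive mass. Hence, for both kinds of encoder,

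$$
1-\rho\le24\,\Delta_*. \tag{8}
$$

**Combining.** If $m<3/4$, then (7) and (8) give $\Delta_*\ge1/5144$. The theorem follows from (5). □

## D Proofs of Propositions 4 and 5 and Remark 1

*Proof of Proposition 4(a).* For $K=N$, use an injective encoder. Otherwise, keep the $K-1$ states with largest occupancy $\sum_tP(S_t=s)$, and send the others to a code $*$. Then

$$
\sum_tP(Z_t=*)\le H(N-K+1)/N\le2H(1-K/N).
$$

Given a raw process, define a latent process that follows it up to and including the first occurrence of $*$. From then on, it uses the conditional laws of $P^\phi$, independently of $U$. It has logged law $P^\phi$ and satisfies (1).

Under a common target, the two processes can be coupled until $*$ occurs. Their values differ by at most twice the probability of that event. By (1) and positivity, every hidden action probability is at least $\eta/\Gamma$. The event therefore has target probability at most $(\Gamma/\eta)^{H-1}\sum_tP(Z_t=*)$, which proves the bound. □

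*Proof of Proposition 4(b).* For a raw or latent state $x$, let $e_a(x)=P(A=a\mid x)$ and $r_a(x)=\mathbb E[R\mid x,A=a]$. Let $\theta_a^\pm(x)$ be the root in $\theta$ of

$$
\mathbb E\big[\Gamma^{\pm1}(R-\theta)_+-(\theta-R)_+\mid x,A=a\big]=0.
$$

The sharp conditional endpoints for action $a$ are $e_ar_a+(1-e_a)\theta_a^\pm$ [Yadlowsky et al., 2022, Lemmas 2.1 and 2.2].

Encode the seven raw quantities $e_1,r_0,r_1,\theta_0^\pm,\theta_1^\pm$ in bins of width at most $\varepsilon$. The latent $e_a$ and $r_a$ are averages of their raw values in the cell. The latent $\theta_a^\pm$ lies between its raw values, because it is the root of an average of decreasing functions. Each quantity thus changes by at most $\varepsilon$, and each endpoint by at most $3\varepsilon$. □

*Proof of Proposition 5.* Transitions are deterministic, so every raw process is also a latent process with hidden variable $(S_0,U)$. Its action odds lie in $[1/\Gamma,\Gamma]$, because the observed propensity is $1/2$. This is the marginal constraint at level $\Gamma$, and it implies (1) at level $\Gamma^2$. This proves (a).

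For (b), use $\phi(s)=(\pi(s),\tau(s))$, where $\pi$ is the target. For (c), use $Z_0=(\sigma(T_0S_0),\sigma(T_1S_0))$ and $Z_1=\sigma(S_1)$. In both cases, $\tau(S_0)$ is a function of $Z_0$.

Given $S_0$, the reward along the target has two possible values. Iterating Lemma 8 in the raw space shows that Lemma 7 attains the largest raw value. The same construction with $\Gamma$ replaced by $1/\Gamma$ attains the smallest. At a fixed latent history, the action probabilities of these two processes depend only on the bit $U$, so they satisfy (1) at level $\Gamma$. Both extreme values therefore lie in the latent interval. □

*Proof of Remark 1.* Suppose $s,T_0s,T_1s$ are distinct. On the torus, this holds almost everywhere because $I,C_0,C_1$ are distinct integer matrices. Over $\mathbb F_p$, a coincidence requires a root of $z^2\pm z+1$ or of $z^2-z-1$. For an odd prime $p\equiv2\pmod{15}$, the discriminants $-3$ and $5$ are nonresidues, so there is none.

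Put $\widetilde U=(S_0,U)$ in Lemma 7. Then $(S_t,\widetilde U)$ determines the time and the earlier action. The behavioural policy and reward kernel are thus functions of $(S_t,A_t,\widetilde U)$, and the mean reward is also determined by $(A_0,A_1,\widetilde U)$.

At time 0, the pairwise level is $\Gamma$. At time 1 and state $s$, the target action has probability $1/2$ or one of two values fixed by $\sigma(s)\oplus f(\phi(s))$. These two values bracket $1/2$ and have odds ratio $\Gamma$. The level is therefore at most $\Gamma$ at each step. □

## E Full Proof of Theorem 6

**Problem specification.** The initial state is a table of $2^H$ independent fair bits, indexed by action sequences. The state at time $t$ holds the actions taken so far and the remaining subtable. The type is the bit selected by the full action sequence. Set $\alpha_+=\alpha_-=\alpha=1/1440$ and

$$
r_+=\frac{1+\Gamma}2,\qquad r_-=\frac{1+1/\Gamma}2.
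$$

Since $\delta=1/H$, we have $r_+^H\le2$ and $r_-^H\ge1/2$.

**Choosing the target.** Let $C$ be the first $H/2$ codes produced when the first $H/2$ actions are zero. It is a function of the initial table, with entropy at most $(H/2)\log_2K\le2^{H/2}/2$.

The $2^{H/2}$ bits below this prefix are independent, so their mutual informations with $C$ sum to at most this entropy. One of them therefore has conditional entropy at least $1/2$ given $C$. By Fano's inequality, it cannot be predicted from $C$ with error below $1/10$.

Take the action sequence leading to this bit as the target. Below, all expectations are under the logged law conditioned on this sequence. If $\lambda_t$ is the probability of type 1 given the latent history, then

$$
\mathbb E\min(\lambda_t,1-\lambda_t)\ge1/10\qquad\text{for }t<H/2. \tag{9}
$$

**The latent upper bound.** Take any latent process of level $\Gamma$. Let $g_t,\ell_t$ be the masses of $+1,-1$ under $m_t^{\rm on}$. By Lemma 8, their masses under $m_t$ are $g_t(1+x_t)/2$ and $\ell_t(1+y_t)/2$, where

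$$
x_t,y_t\in[1/\Gamma,\Gamma],\qquad x_t\le\Gamma y_t.
$$

Each step multiplies these masses by at least $r_-$. Backward induction gives $g_t\ge\alpha\lambda_t/2$ and $\ell_t\ge\alpha(1-\lambda_t)/2$.

We also have $(\Gamma-x_t)+(y_t-1/\Gamma)\ge\gamma$. This is immediate if $y_t\ge1$, and otherwise follows from $\Gamma-x_t\ge\Gamma(1-y_t)\ge1-y_t$.

Define $\Phi_t=\mathbb E[r_+^t\,m_t(\{1\})-r_-^t\,m_t(\{-1\})]$ for $t<H$, and $\Phi_H=\alpha(r_+^H-r_-^H)/2$. The latent value is $\Phi_0$, and

$$
\Phi_{t+1}-\Phi_t=\tfrac12\mathbb E\big[r_+^t(\Gamma-x_t)g_t+r_-^t(y_t-1/\Gamma)\ell_t\big]\ge\frac{\gamma\alpha}8\,\mathbb E\min(\lambda_t,1-\lambda_t).
$$

Summing over $t$, and using (9) with $\gamma=1/(H+1)$, gives $\Phi_0\le\Phi_H-\alpha/240$.

**The raw value.** For $0\le x\le2\alpha$,

$$
r_+x(1-\delta x)\le G(x)\le r_+x,\qquad L(x)\le\frac{r_-x}{1-\delta x}.
$$

The first $H$ iterates of $\alpha$ stay below $2\alpha$ under $G$ and below $\alpha$ under $L$. Hence

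$$
G^H(\alpha)\ge r_+^H\alpha(1-2\alpha)\ge r_+^H\alpha-4\alpha^2,\qquad
L^H(\alpha)\le\frac{r_-^H\alpha}{1-\alpha}\le r_-^H\alpha+2\alpha^2.
$$

Lemma 7 gives a raw process with value at least $\Phi_H-3\alpha^2$. This exceeds every latent value by at least

$$
\frac{\alpha}{240}-3\alpha^2=\frac{\alpha}{480}>10^{-6}.\qquad\square
$$
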